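# Conditioning Diffusions on Closed Sets by Nearest-Point Guidance

Claude

*Autonomous unpublished manuscript*

### A Conservation Law and the Critical Moment of the Importance Weights

**Abstract** A diffusion can be steered into a set $V$ without training by pulling it towards the nearest point of $V$. Importance weights should then remove the bias, but the guidance is discontinuous as soon as $V$ is not convex. We ask how many moments the continuous-time weights have, and how this depends on the shape of $V$. For Brownian motion and every closed set of positive volume, we show that the weights exist and have finite variance, with a bound that involves $V$ only through its distance to the starting point. The reason is an exact conservation law. More generally, for unit noise, any bounded drift and guidance scale $\lambda\in(0,2)$, all moments of order below $2/\lambda$ are finite. For $\lambda<3/2$ and a compact $C^2$ domain, this threshold is sharp precisely when the distance function has a critical point outside $V$, as it does whenever $V$ is not contractible. For such domains and $\lambda\le1$, all moments are finite precisely when $V$ is convex.

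## 1 Introduction

In risk-sensitive applications, a generative diffusion model must produce the correct conditional distribution, and plausible individual samples are not enough. Bockstael [Boc25] approaches this for linear equality conditions by sampling a guided proposal process and reweighting its paths. Many conditions of interest are instead given by sets: a loss exceeds a threshold, or at least one of several variables leaves a corridor. Such sets are often not convex.

### 1.1. Nearest-Point Guidance

For a condition $LY_T\in V_0$, [Boc25, Equation 7.2] suggests guiding towards the point of $V_0$ that is closest to the current prediction of $LY_T$. The method is tested on an orthant and its theory is left open.

We take the zero-drift auxiliary process and assume $LL^\top=I$, as for a mask. Then the distance from $Ly$ to $V_0$ equals the distance from $y$ to $V=\{y:Ly\in V_0\}$, so we may simply work with a closed set $V\subseteq\mathbb R^d$. After a time change that removes the noise schedule, the processes are

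$$\text{(Unconditioned)}\qquad \mathrm dY_t=b(t,Y_t)\,\mathrm dt+\mathrm dB_t,\tag{1.1}$$

$$\text{(Proposal)}\qquad \mathrm dY_t=\Big[b(t,Y_t)+\lambda\,\frac{\pi(Y_t)-Y_t}{T-t}\Big]\mathrm dt+\mathrm dB_t.\tag{1.2}$$

Here $\pi(y)$ is a Borel choice of a nearest point of $V$, and $\lambda$ is a guidance scale. The proposal of [Boc25] has $\lambda=1$.

### 1.2. Guided Proposals and Their Weights

Absolute continuity of conditioned diffusions with respect to guided proposals is known for points [DH06; SMZ17], affine subspaces [BMS20] and rays [Meu26]. For a submanifold, (1.2) with $b=0$ and $\lambda=1$ is the Fermi bridge of Thompson [Tho18].

In generative diffusion, hard constraints have been treated by learning the $h$-transform [GTX26], and the bias caused by guiding with a smooth reward has a Feynman–Kac representation [Por+26]. Consistency results for reweighted samplers usually rest on hypotheses that control the weights. Examples are bounded weights on a fixed grid [LQL26] and bounded fourth moments [Boc25, Assumption 5.1].

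Non-convex targets are a classical difficulty in rare event simulation. Aiming at one fixed nearest point can fail badly [GW97]. State-dependent controls repair this, either after smoothing [DW07] or by using the optimal control of the zero-noise problem [VW12]. Those results describe the variance in an asymptotic regime. We know of no earlier result that determines which moments are finite for (1.2) at a fixed noise level, or that bounds the variance without any regularity of $V$.

### 1.3. Research and Contributions

**Definition 1.1** (Problem Statement)**.** *Let $V\subseteq\mathbb R^d$ be closed with positive volume, let $b$ be bounded and Borel, let $\lambda\in(0,2)$, and fix $Y_0=y_0$. Denote the laws of (1.1) and (1.2) by $\mathbb P$ and $\mathbb P^\circ$, and put $\mathbb P^*=\mathbb P(\,\cdot\mid Y_T\in V)$. Does the importance weight*

$$W=\mathbb P(Y_T\in V)\,\frac{\mathrm d\mathbb P^*}{\mathrm d\mathbb P^\circ}$$

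*exist, and what is its critical moment $p_c=\sup\{p:\mathbb E^\circ[W^p]<\infty\}$?*

These hypotheses are in force throughout. Write $\rho(y)=\operatorname{dist}(y,V)$.

**Contribution 1** (Finite variance for every closed set)**.** *For $b=0$ and $\lambda=1$ the weight exists, and its second moment, as a function of the starting point $y$, satisfies*

$$\int_{\mathbb R^d}e^{\rho(y)^2/T}\,\mathbb E^\circ_y[W^2]\,\mathrm dy=\operatorname{vol}(V),\qquad \mathbb E^\circ_y[W^2]\le C_d\Big(1+\frac{\rho(y)}{\sqrt T}\Big)^{2d}e^{-\rho(y)^2/T}.$$

*The set may be unbounded or have empty interior. Theorem 3.1 gives versions for the moment $2/\lambda$ and for gradient drifts.*

A point $y\notin V$ is *critical* if it lies in the convex hull of its nearest points in $V$. We call $V$ *thick* if every ball centred in $V$ meets $V$ in positive volume.

**Contribution 2** (The shape of $V$ limits the moments)**.** *For every bounded drift, $p_c\ge2/\lambda$. Equality holds if $\lambda\le3/2$ and $V$ is thick and has a critical point. The inequality is strict if $\lambda<3/2$ and $V$ is compact, has positive reach and has no critical point. For thick $V$ and $\lambda\le1$, we have $p_c=\infty$ exactly when $V$ is convex (Theorem 4.1).*

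For example, let $b=0$ and $\lambda=1$, and let $V$ be an annulus or a union of two disjoint balls. Then the variance is finite and every higher moment is infinite. On these sets, a finite fourth moment requires the guidance scale to be halved.

### 1.4. Outline

Chapter 2 expresses the moments of the weights through a time-reversed process. Chapter 3 proves the conservation law and the uniform bound. Chapter 4 studies the critical moment. Chapter 5 discusses the assumptions, and Chapter 6 concludes.

### 1.5. Preliminaries and Notation

We write $\tau=T-t$, $\mathbb B(v,r)$ for a closed ball, and $\|\cdot\|_k$ for an $L^k$ norm. Constants $C$ may change from line to line.

Let $\phi=\rho^2/2$, and let $\Gamma(y)$ be the set of nearest points to $y$. The function $\phi(y)-|y|^2/2$ is an infimum of affine functions, hence concave. The superdifferential of $\phi$ is $\partial\phi(y)=y-\operatorname{conv}\Gamma(y)$. We put $\nabla\phi(y)=y-\pi(y)$, which is the gradient almost everywhere. Then

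$$|\nabla\phi|^2=2\phi,\qquad(\xi-\xi')\cdot(y-y')\le|y-y'|^2\quad\text{for }\xi\in\partial\phi(y),\ \xi'\in\partial\phi(y').\tag{1.3}$$

The inclusion $\dot x\in\partial\phi(x)$ has a unique global forward solution from every point. It depends continuously on that point, and $\phi$ does not decrease along it [Bre73, Chapter III].

As in [CCL09], for $y\notin V$ we set

$$\mu(y)=\min\{|\xi|:\xi\in\partial\phi(y)\}/\rho(y)\in[0,1].$$

This function is lower semicontinuous. It vanishes exactly at critical points, and it equals $1$ exactly where the nearest point is unique. By Motzkin's theorem, $\mu\equiv1$ if and only if $V$ is convex.

The set $V$ has *positive reach* if nearest points are unique on $\{\rho<r_0\}$ for some $r_0>0$. In that case $\pi$ is Lipschitz on $\{\rho\le r\}$ with constant $r_0/(r_0-r)$ for every $r<r_0$ [Fed59, Theorem 4.8]. Compact $C^2$ domains, connected or not, are thick and have positive reach.

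Away from $\tau=0$, all our SDEs have Borel drifts of linear growth. They therefore have unique weak solutions, and Girsanov's theorem applies [KS91, Sections 3.5 and 5.3].

## 2 Pathwise Importance Weights

In this chapter we reduce the problem to times before $T$, where the weights are explicit, and then reverse time. For $t<T$, Girsanov's theorem and (1.3) give

$$W_t:=\frac{\mathrm d\mathbb P}{\mathrm d\mathbb P^\circ}\Big|_{\mathcal F_t}=\exp\Big(\lambda\int_0^t\frac{\nabla\phi(Y_s)}{T-s}\cdot(\mathrm dY_s-b\,\mathrm ds)+\lambda^2\int_0^t\frac{\phi(Y_s)}{(T-s)^2}\,\mathrm ds\Big).\tag{2.1}$$

### 2.1. Behavior at Terminal Time

**Lemma 2.1** (Condition satisfaction)**.** *Under $\mathbb P^\circ$, the limit $Y_T=\lim_{t\uparrow T}Y_t$ exists and lies in $V$ almost surely.*

*Proof.* Mollifications of $\phi$ have Laplacian at most $d$. Apply Itô's formula to them and pass to the limit. Since $|b|\sqrt{2\phi}\le\lambda\phi/\tau+C$, the function $m(t)=\mathbb E^\circ[\phi(Y_t)]$ satisfies $m'\le-\lambda m/\tau+C$ in the sense of distributions. Hence $m(t)\le C\tau^{\min(\lambda,1/2)}$. It follows that $\mathbb E^\circ\int_0^T\rho(Y_t)\tau^{-1}\mathrm dt<\infty$, so the limit exists. Fatou's lemma gives $\phi(Y_T)=0$. □

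**Lemma 2.2.** *Let $p>1$, and let $f\ge0$ be bounded, Borel and zero outside $V$. Suppose that*

$$I=\liminf_{s\uparrow T}\mathbb E^\circ[W_s^pf(Y_s)^p]<\infty.$$

*Then the measure $f(Y_T)\,\mathrm d\mathbb P$ has a density with respect to $\mathbb P^\circ$, whose $p$-th moment is at most $I$.*

*Proof.* Under Wiener measure, the densities of $Y_s$ for $s\in[T/2,T]$ are dominated by a multiple of the density of $Y_T$. Approximating $f$ by continuous functions shows that $f(Y_s)\to f(Y_T)$ in probability. As $\mathbb P$ is equivalent to Wiener measure, the convergence also holds in $L^1(\mathbb P)$.

For $t<s$ we have $\mathbb E^\circ[W_sf(Y_s)\mid\mathcal F_t]=W_t\,\mathbb E[f(Y_s)\mid\mathcal F_t]$. By Jensen's inequality and Fatou's lemma, the $\mathbb P^\circ$-martingale $W_t\,\mathbb E[f(Y_T)\mid\mathcal F_t]$ has $p$-th moments at most $I$. Its $L^p$ limit is the required density, because the $\mathcal F_t$ with $t<T$ generate $\mathcal F_T$. □

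### 2.2. Time Reversal

**Assumption 2.1** (Gradient drift)**.** *We have $b=\nabla U$ for some $U\in C^1([0,T]\times\mathbb R^d)$ with $T(|\nabla U|^2+|\partial_tU|)\le K$.*

For $p>1$, define

$$a=(p-1)\lambda,\qquad H(t,y)=U(t,y)+\frac{a\,\phi(y)}{T-t}.$$

Let $\mathbb Q$ be the law of $\mathrm dY_t=\nabla H(t,Y_t)\,\mathrm dt+\mathrm dB_t$. Completing the square in $W_t^{p-1}\mathrm d\mathbb P$ yields

$$W_t^p\,\mathrm d\mathbb P^\circ=\exp\Big(ap\lambda\int_0^t\frac{\phi(Y_s)}{(T-s)^2}\,\mathrm ds\Big)\mathrm d\mathbb Q\qquad\text{on }\mathcal F_t.\tag{2.2}$$

The *repelled process* runs in the noising direction and is pushed away from $V$:

$$\mathrm dX_\tau=\Big[\nabla U(T-\tau,X_\tau)+\frac a\tau\nabla\phi(X_\tau)\Big]\mathrm d\tau+\mathrm dB_\tau.\tag{2.3}$$

We write $\widehat{\mathbb E}_{\sigma,v}$ for its expectation when $X_\sigma=v$ and $\sigma>0$.

**Proposition 2.1** (Duality)**.** *Under Assumption 2.1, for $0\le t_0<t_1<T$ and Borel $g_0,g_1\ge0$,*

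$$\int g_0(y)e^{2H(t_0,y)}\,\mathbb E^\circ_{t_0,y}\big[(W_{t_1}/W_{t_0})^pg_1(Y_{t_1})\big]\mathrm dy=\int g_1(v)e^{2H(t_1,v)}\,\widehat{\mathbb E}_{T-t_1,v}\big[g_0(X_{T-t_0})e^{G}\big]\mathrm dv,$$

*where*

$$G=\int_{T-t_1}^{T-t_0}\Big(a(p\lambda-2)\frac{\phi(X_\tau)}{\tau^2}-2\partial_tU(T-\tau,X_\tau)\Big)\mathrm d\tau.$$

*Proof.* We use the forward–backward argument of Lyons and Zheng [LZ88]. Let $Y$ be Brownian motion on $[t_0,t_1]$ started from Lebesgue measure. Then $X_\tau=Y_{T-\tau}$ is a process of the same kind. For smooth $H$, apply Itô's formula in both directions and subtract. The Laplacians cancel, which leaves

$$2H(t_0,Y_{t_0})+\int\nabla H\cdot\mathrm dY=2H(t_1,Y_{t_1})+\int\nabla H\cdot\mathrm dX-2\int\partial_tH\,\mathrm dt.$$

The identity extends to our $H$ by spatial mollification. Indeed, the mollified first derivatives are locally bounded and converge almost everywhere.

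Add $\int(ap\lambda\phi/\tau^2-|\nabla H|^2/2)\,\mathrm dt$ to both sides, exponentiate, multiply by $g_0(Y_{t_0})g_1(Y_{t_1})$, and integrate. On the left we use (2.2). On the right we recognize the Girsanov density of (2.3), and use $2\partial_tH=2\partial_tU+2a\phi/\tau^2$. □

The singular term of $G$ vanishes when $p=2/\lambda$.

## 3 A Conservation Law

In this chapter we exploit that cancellation. We first state the result and its consequences for importance sampling. The proof follows in Section 3.1 and the supporting lemmas in Section 3.2.

**Theorem 3.1.** *Let Assumption 2.1 hold and let $p=2/\lambda$. Then $\mathbb P^*\ll\mathbb P^\circ$ for every starting point, and the following hold.*

1. *If $U$ does not depend on time, then for every Borel $f\ge0$,*
$$\int_{\mathbb R^d}e^{2U(y)+(2-\lambda)\rho(y)^2/T}\,\mathbb E^\circ_y[W^pf(Y_T)]\,\mathrm dy=\int_Vf\,e^{2U}\,\mathrm dv.$$

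2. *There is a constant $C$, depending only on $d$, $\lambda$ and $K$, such that*
$$\mathbb E^\circ\big[W^pe^{2U(0,y_0)-2U(T,Y_T)}\big]\le C\Big(1+\frac{\rho(y_0)}{\sqrt T}\Big)^{2d}e^{-(2-\lambda)\rho(y_0)^2/T}.$$

3. *We have $\mathbb E^\circ[W^p]<\infty$ if $U(T,\cdot)$ is bounded above on $V$, in particular if $b=0$ or $V$ is compact. The same holds if $V=\{y:Ly\in V_0\}$ with $V_0$ compact.*

**Remark 3.1.** Take $b=0$, $\lambda=1$ and $f\ge0$ vanishing outside $V$, and let $P_T$ be the heat semigroup. Item 1, applied to $f^2$, reads

$$\int e^{\rho^2/T}(P_Tf)^2\,\mathrm dy+\int e^{\rho^2/T}\operatorname{Var}^\circ_y\big(Wf(Y_T)\big)\,\mathrm dy=\int_Vf^2\,\mathrm dv.$$

Dropping the second term gives the integrated maximum principle behind the Davies–Gaffney heat kernel bounds [Dav92; Gri94]. The deficit in that classical inequality is therefore exactly the weighted integral of the variance of nearest-point importance sampling.

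**Example 3.1** (Gaussian mixture data)**.** Let the data law be $\nu*\mathcal N(0,s^2I)$ with $\nu$ compactly supported, as in [Boc25, Example 6.2], and use Brownian noising. The exact denoising drift is $(\hat\theta(t,y)-y)/(s^2+\tau)$, where $\hat\theta$ is the posterior mean of the mixture centre.

Take the linear part of this drift as the auxiliary drift. The resulting prediction of $Y_T$ is $s^2Y_t/(s^2+\tau)$. In this variable and the clock $t'=s^4/(s^2+\tau)$, the two processes have the form (1.1) and (1.2) with $b=\nabla U$, where

$$U(t',y)=\log\int\exp\Big(\frac{\theta\cdot y}{s^2}-\frac{|\theta|^2t'}{2s^4}\Big)\nu(\mathrm d\theta).$$

Both $\nabla U$ and $\partial_{t'}U$ are bounded, so Assumption 2.1 holds.

**Corollary 3.1** (Importance sampling)**.** *Let $\lambda=1$ and $\chi=\mathbb E^\circ[W^2]/\mathbb P(Y_T\in V)^2$. In the cases of item 3, $\chi$ is finite, and the self-normalized estimator of any $\mathbb P^*$-probability from $N$ proposal paths has mean squared error at most $4\chi/N$. If $b=0$ and $V$ is thick, then $T\log\chi\to0$ as $T\downarrow0$.*

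*Proof.* The error bound is [Aga+17, Theorem 2.1], with the estimator set to zero if all weights vanish. For the last claim, note that $\chi\ge1$, and that for every $r>0$,

$$\mathbb P(Y_T\in V)\ge\operatorname{vol}\big(V\cap\mathbb B(\pi(y_0),r)\big)\,(2\pi T)^{-d/2}e^{-(\rho(y_0)+r)^2/(2T)}.$$

Combine this with item 2, and let first $T$ and then $r$ tend to zero. □

The last statement is logarithmic efficiency in the sense of [DW07; VW12]. Here it needs neither smoothing of the control nor regularity of the boundary.

### 3.1. Proof of Theorem 3.1

*Proof.* By Brownian scaling we may assume $T=1$. Put $R=1+\rho(y_0)$.

**A bound for every $p>1$.** Let $\delta=c/R^2$ be as in Lemma 3.1, and put $\tau_1=1-\delta\in[1/2,1]$. Let $f\ge0$ be bounded and vanish outside $V$, and let $\sigma\in(0,1/2)$.

Apply the Markov property at time $\delta$, then Lemma 3.1, and then Proposition 2.1 on $[\delta,1-\sigma]$ with $g_0(y)=e^{-|y-y_0|^2}$ and $g_1=f^p$. Since $H=U$ on $V$ and $|\partial_tU|\le K$, we obtain

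$$\mathbb E^\circ\big[W_{1-\sigma}^pf(Y_{1-\sigma})^p\big]\le CR^de^{-a\rho(y_0)^2}\int_Vf(v)^p\,e^{2U(1,v)-2U(0,y_0)}\,\Psi_\sigma(v)\,\mathrm dv,\tag{3.1}$$

where

$$\Psi_\sigma(v)=\widehat{\mathbb E}_{\sigma,v}\exp\Big(a(p\lambda-2)\int_\sigma^{\tau_1}\frac{\phi(X_\tau)}{\tau^2}\,\mathrm d\tau-|X_{\tau_1}-y_0|^2\Big).$$

From now on $p=2/\lambda$. Then $a=2-\lambda$, and the integral term in $\Psi_\sigma$ disappears.

**Item 2.** Put $\Theta=|X_{\tau_1}-v|/(1+\rho(X_{\tau_1}))$. As $1+\rho(X_{\tau_1})\le R(1+|X_{\tau_1}-y_0|)$, the triangle inequality gives

$$1+|v-y_0|/R\le(1+\Theta)(1+|X_{\tau_1}-y_0|).$$

Lemma 3.2 with $k=d+1$ now yields, uniformly in $\sigma$,

$$\Psi_\sigma(v)\le C\,(1+n(v))^{d+1}\,(1+|v-y_0|/R)^{-d-1}.$$

Summing over unit cubes and using Lemma 3.3, we find $\int_V\Psi_\sigma\le CR^d$.

Now take $f^p=e^{2U(0,y_0)-2U(1,\cdot)}\mathbf 1_{V\cap\mathbb B(0,j)}$ in (3.1). Apply Lemma 2.2 and let $j\to\infty$. This proves both absolute continuity and item 2.

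**Item 3.** The first case follows from item 2. In the second case, $\nabla\phi$ is orthogonal to $\ker L$. The component of $X$ in $\ker L$ is therefore a Brownian motion with bounded drift. Since $V$ is bounded in the orthogonal directions, there are $c',C>0$ with $\Psi_\sigma(v)\le Ce^{-c'|v|^2}$ on $V$ for all $\sigma$. As $U$ has linear growth, (3.1) with $f=\mathbf 1_V$ is bounded in $\sigma$, and Lemma 2.2 applies.

**Item 1.** By monotone convergence it suffices to treat functions $f^p$, where $f\ge0$ is bounded, has bounded support and vanishes outside $V$. Here $G=0$, so Proposition 2.1 gives

$$\int e^{2H(0,y)}\,\mathbb E_y^\circ[W_t^p\,g(Y_t)]\,\mathrm dy=\int g\,e^{2H(t,\cdot)}\,\mathrm dv\qquad(g\ge0,\ t<1).\tag{3.2}$$

For $g=f^p$, the right side equals $\int_Vf^pe^{2U}$. Lemma 2.2 and Fatou's lemma prove the inequality "$\le$".

For the converse, let $f_t(y)=\mathbb E[f(Y_1)\mid Y_t=y]$. Jensen's inequality gives $\mathbb E^\circ_y[W^pf(Y_1)^p]\ge\mathbb E_y^\circ[W_t^pf_t(Y_t)^p]$. By (3.2) and $H\ge U$, the left side of item 1 is at least $\int f_t^pe^{2U}$. Because $b$ is bounded, $f_t-P_{1-t}f\to0$ uniformly as $t\uparrow1$. Hence $f_t\to f$ almost everywhere, and Fatou's lemma concludes the proof. □

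### 3.2. Lemmas for Theorem 3.1

We keep $T=1$. The first lemma turns an average over starting points into a pointwise bound.

**Lemma 3.1.** *For $p>1$ there are $c\in(0,1/2)$ and $C$, depending only on $d,p,\lambda,K$, such that for $\delta=c/R^2$ and all Borel $g\ge0$,*

$$\mathbb E^\circ[W_\delta^p\,g(Y_\delta)]\le CR^d\int g(y)\,e^{-|y-y_0|^2}e^{2H(\delta,y)-2H(0,y_0)}\,\mathrm dy.$$

*Proof.* By (2.2), the density of $W_\delta^p\,\mathrm d\mathbb P^\circ$ with respect to Wiener measure is

$$Z=\exp\Big(\int_0^\delta\nabla H\cdot\mathrm dY+\int_0^\delta\big(ap\lambda\phi/\tau^2-\tfrac12|\nabla H|^2\big)\mathrm dt\Big).$$

Condition Wiener measure on $Y_\delta=y$, and put $z=|y-y_0|/\sqrt\delta$. Then

$$Y_t=y_0+\tfrac t\delta(y-y_0)+\sqrt\delta\,\beta_{t/\delta},\qquad\mathrm dY_t=\mathrm dB'_t+\frac{y-Y_t}{\delta-t}\,\mathrm dt,$$

for a standard Brownian bridge $\beta$ and a Brownian motion $B'$. The variable

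$$\Xi=1+\sup_s|\beta_s|+\int_0^1\frac{|\beta_s|}{1-s}\,\mathrm ds$$

has Gaussian tails by Fernique's theorem. Moreover,

$$\int_0^\delta\frac{|y-Y_t|}{\delta-t}\,\mathrm dt\le\sqrt\delta\,(z+\Xi),\qquad|\nabla H(t,Y_t)|+\rho(Y_t)\le CR\,(z+\Xi).$$

Since $R\sqrt\delta=\sqrt c$, it follows that, with $C$ independent of $c$,

$$Z\le\exp\Big(\int\nabla H\cdot\mathrm dB'-\int|\nabla H|^2\mathrm dt\Big)\,e^{C\sqrt c\,(z+\Xi)^2}.$$

The square of the first factor is a stochastic exponential, so its mean is at most one. For small $c$, the Cauchy–Schwarz inequality bounds the conditional mean of $Z$ by $Ce^{C\sqrt c\,z^2}$.

Finally, $2H(0,y_0)-2H(\delta,y)\le C+C\sqrt c\,z$ and $|y-y_0|^2\le cz^2$. For small $c$, all these exponents are absorbed by the Gaussian density $(2\pi\delta)^{-d/2}e^{-z^2/2}$ of $Y_\delta$. □

The repulsion in (2.3) is not integrable at $\tau=0$, so it might carry mass towards $y_0$ from arbitrarily far away. We show that long journeys can only start at points near which $V$ has holes at many scales.

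Call $r$ a *porous scale* of $v\in V$ if $\sup_{\mathbb B(v,2r)}\rho>r/6$, and define

$$n(v)=\int_0^1\mathbf 1\{r\text{ is a porous scale of }v\}\,\frac{\mathrm dr}r.$$

**Lemma 3.2** (Displacement)**.** *Let $a\le2$, $\sigma\in(0,1/2)$ and $\tau_1\in[1/2,1]$. Let $X$ solve (2.3) with $X_\sigma=v\in V$. For every $k\ge2$ there is $C=C(d,k,K)$ such that*

$$\Big\|\frac{|X_{\tau_1}-v|}{1+\rho(X_{\tau_1})}\Big\|_k\le C\,(1+n(v)).$$

*Proof.* Let $Z_\tau=B_\tau-B_\sigma+\int_\sigma^\tau\nabla U\,\mathrm ds$, and put

$$\Xi=1+\sup_{\sigma\le\tau\le1}\tau^{-1/3}|Z_\tau|,\qquad A_\tau=a\int_\sigma^\tau\frac{\rho(X_s)}s\,\mathrm ds.$$

All moments of $\Xi$ are bounded uniformly in $\sigma$. Also $|X_\tau-v|\le\Xi\tau^{1/3}+A_\tau$, so it remains to bound $A_{\tau_1}$.

**Early times.** The function $r_\tau=\max(\Xi\tau^{1/3},A_\tau)$ is nondecreasing and Lipschitz on $[\sigma,1]$, and $X_\tau\in\mathbb B(v,2r_\tau)$. If $r_\tau$ is not a porous scale, then $\tau\dot A_\tau\le r_\tau/3$. Hence $\tau\dot r_\tau\le r_\tau/3$ at almost all such times.

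During the remaining times, $\log\min(r_\tau,1)$ increases by at most $n(v)$ in total, by a change of variables. As $r_\sigma=\Xi\sigma^{1/3}$, we obtain

$$\min(\rho(X_\tau),1)\le2\min(r_\tau,1)\le2\,\Xi\,e^{n(v)}\tau^{1/3}.\tag{3.3}$$

**The distance to $V$ hardly decreases.** Let $\sigma\le\tau\le\tau'\le\min(2\tau,1)$. Let $x$ solve $\dot x_s\in(a/s)\,\partial\phi(x_s)$ with $x_\tau=X_\tau$. By (1.3), the difference $e_s=X_s-x_s$ satisfies

$$\mathrm d|e_s|^2\le\big(4|e_s|^2/s+2\sqrt K\,|e_s|+d\big)\,\mathrm ds+2e_s\cdot\mathrm dB_s.$$

Itô's formula for powers of $|e_s|^2$ and Gronwall's inequality give $\|e_{\tau'}\|_{2k}\le C\sqrt\tau$. Since $\rho(x_{\tau'})\ge\rho(X_\tau)$, we have $\rho(X_\tau)-\rho(X_{\tau'})\le|e_{\tau'}|$. Summing over successive doublings of $\tau$ shows that

$$D_\tau=\big(\rho(X_\tau)-\rho(X_{\tau_1})\big)^+\quad\text{satisfies}\quad\|D_\tau\|_{2k}\le C\quad\text{for all }\tau\in[\sigma,\tau_1].\tag{3.4}$$

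**Combining the bounds.** We have $\rho(X_\tau)\le(1+\rho(X_{\tau_1}))(1+D_\tau)\min(\rho(X_\tau),1)$. By (3.3), (3.4) and the inequalities of Minkowski and Cauchy–Schwarz,

$$\Big\|\frac{A_{\tau_1}}{1+\rho(X_{\tau_1})}\Big\|_k\le C\int_0^1\min\big(1,Ce^{n(v)}\tau^{1/3}\big)\frac{\mathrm d\tau}\tau\le C\,(1+n(v)).\qquad\square$$

The last lemma is a form of the classical estimate for the Marcinkiewicz integral of a closed set [Ste70, Chapter I].

**Lemma 3.3.** *For $k>1$ and every unit cube $Q$, we have $\int_{V\cap Q}n(v)^k\,\mathrm dv\le C(d,k)$.*

*Proof.* If $r$ is a porous scale of $v$, then $\rho>r/12$ on some ball of radius $r/12$ inside $\mathbb B(v,3r)$. Hence $1\le Cr^{-d-1}\int_{\mathbb B(v,3r)}\rho$. Integrating against $\mathrm dr/r$ gives

$$n(v)\le C\int_{\mathbb B(v,3)}\frac{\rho(y)}{|y-v|^{d+1}}\,\mathrm dy.$$

Let $g\ge0$ be supported in $V\cap Q$, and let $Mg$ be its Hardy–Littlewood maximal function. Since $|y-v|\ge\rho(y)$ for $v\in V$, summing over dyadic annuli gives

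$$\int ng\,\mathrm dv\le C\int_{7Q\setminus V}\rho(y)\int_{|v-y|\ge\rho(y)}\frac{g(v)}{|v-y|^{d+1}}\,\mathrm dv\,\mathrm dy\le C\int_{7Q}Mg\,\mathrm dy\le C\|g\|_{k/(k-1)}.$$

The claim follows by duality. □

## 4 The Critical Moment

In this chapter we show that the exponent $2/\lambda$ cannot be improved in general, and we identify the obstruction. A path that lingers at a critical point feels a strong guidance whose directions average to zero. Such a path is far less likely under the proposal than under the conditioned law, so it receives a very large weight.

**Theorem 4.1.** *In the setting of Definition 1.1, the following hold.*

1. *The weight exists, $p_c$ does not depend on $b$, and $p_c\ge2/\lambda$.*
2. *If $\lambda\le3/2$ and $V$ is thick and has a critical point, then $p_c=2/\lambda$.*
3. *If $\lambda<3/2$ and $V$ is compact, has positive reach and has no critical point, then $p_c>2/\lambda$.*
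4. *If $\lambda\le1$ and $V$ is thick, then $p_c=\infty$ if and only if $V$ is convex. For $\lambda=1$ we moreover have $p_c\le1+(1-\mu(y)^2)^{-1/2}$ for every $y\notin V$.*

**Corollary 4.1** (Topology)**.** *Let $V$ be thick and $\lambda\le3/2$. Then $p_c=2/\lambda$ in each of the following cases:*

- *the complement of $V$ has a bounded component;*
- *$V$ is compact and disconnected;*
- *$V$ is compact, is a retract of a neighbourhood, and is not contractible.*

*Proof.* In the first case, a maximizer of $\rho$ on that component is critical.

Now let $V$ be compact without critical points. By the isotopy lemma for distance functions [Gro93], $\{\rho\le r\}$ is a deformation retract of $\{\rho\le r'\}$ whenever $0<r<r'$. The latter set is star-shaped for $r'\ge\operatorname{diam}V$. So $\{\rho\le r\}$ is contractible for every $r>0$. Taking $r$ small excludes the other two cases. □

For $\lambda=1$ and a compact $C^2$ domain, we arrive at a trichotomy.

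| Shape of $V$ | Critical moment |
|---|---|
| Convex | $p_c=\infty$ |
| Not convex, no critical point | $2<p_c<\infty$ |
| With a critical point, e.g. not contractible | $p_c=2$ |

### 4.1. Proof of Theorem 4.1

*Proof.* **Item 1.** For $b=0$, existence and the bound follow from Theorem 3.1. Changing one bounded drift into another multiplies each of $\mathbb P$, $\mathbb P^*$ and $\mathbb P^\circ$ by a density with finite moments of all positive and negative orders. Thus the weight exists for every $b$.

For probability measures $\nu_1\ll\nu_2\ll\nu_3$, we have

$$\int\Big(\frac{\mathrm d\nu_1}{\mathrm d\nu_3}\Big)^p\mathrm d\nu_3=\int\Big(\frac{\mathrm d\nu_1}{\mathrm d\nu_2}\Big)^p\Big(\frac{\mathrm d\nu_2}{\mathrm d\nu_3}\Big)^{p-1}\mathrm d\nu_2.$$

Suppose that one of the two densities on the right has all moments. By Hölder's inequality, the critical moment of $\mathrm d\nu_1/\mathrm d\nu_3$ is then at least that of the other density. Applying this twice shows that a change of $b$ cannot decrease $p_c$. By symmetry, $p_c$ does not depend on $b$. We take $b=0$ from now on.

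**Item 2.** Let $p>2/\lambda$. Then $a>2-\lambda\ge1/2$. Apply Lemma 4.1 at a critical point with $c=a$. Since $a+\lambda=p\lambda$,

$$J=\frac{2a^2(p\lambda-2)}{2a-1}>0.$$

Hence $\mathbb E^\circ[W^p]=\infty$.

**Item 3.** Assume $T=1$. Choose $\kappa<2$ with $c_1=(2-\lambda)\kappa-1>0$, and take $\Sigma$ from Lemma 4.2. For $p>2/\lambda$ and $\varepsilon>0$, consider along the repelled process

$$\Lambda_\tau=\exp\Big(-\frac{\varepsilon\,\Sigma(X_\tau)}\tau+a(p\lambda-2)\int_\sigma^\tau\frac{\phi(X_s)}{s^2}\,\mathrm ds\Big).$$

Itô's formula applies because $\nabla\Sigma$ is Lipschitz and the noise is nondegenerate. The drift of $\Lambda$, divided by $\Lambda$, equals

$$\frac1{\tau^2}\Big(\varepsilon\Sigma-\varepsilon a\,\nabla\phi\cdot\nabla\Sigma+\frac{\varepsilon^2}2|\nabla\Sigma|^2+a(p\lambda-2)\phi\Big)-\frac\varepsilon{2\tau}\Delta\Sigma.$$

By Lemma 4.2, this is at most

$$\big(-c_1\varepsilon+C\varepsilon^2+a(p\lambda-2)\big)\frac\phi{\tau^2}+C\varepsilon\frac{\sqrt\phi}\tau.$$

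First choose $\varepsilon$ so small that $C\varepsilon<c_1$ and $2\varepsilon\Sigma(x)\le|x-y_0|^2+C$ for all $x$. Then choose $p>2/\lambda$ so close to $2/\lambda$ that the bracket is negative. The last display is now bounded above by a constant.

For $v\in V$ we have $\Lambda_\sigma=1$. Hence $\Psi_\sigma(v)\le C\,\widehat{\mathbb E}_{\sigma,v}[\Lambda_{\tau_1}]\le C$, uniformly in $\sigma$ and $v$. As $V$ has finite volume, (3.1) and Lemma 2.2 give $\mathbb E^\circ[W^p]<\infty$.

**Item 4.** If $V$ is convex, then $\phi$ is convex with Lipschitz gradient. Itô's formula for $\phi(Y_t)/\tau$ turns (2.1) into

$$\log W_t=\frac{\lambda\phi(Y_t)}{T-t}-\frac{\lambda\phi(y_0)}T-\int_0^t\Big(\frac{\lambda\Delta\phi(Y_s)}{2(T-s)}+\frac{\lambda(1-\lambda)\phi(Y_s)}{(T-s)^2}\Big)\mathrm ds.$$

Thus $W_t\mathbf 1_V(Y_t)\le1$, and Lemma 2.2 gives $p_c=\infty$.

If $V$ is not convex, some $y$ has $\mu(y)<1$. With $c=1$, Lemma 4.1 has

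$$J=a^2(1-\mu(y)^2)+2a(\lambda-1)-1.$$

This is positive for large $p$. For $\lambda=1$, it is positive as soon as $p-1>(1-\mu(y)^2)^{-1/2}$. □

### 4.2. Lemmas for Theorem 4.1

**Lemma 4.1** (Lingering paths)**.** *Let $b=0$, let $V$ be thick, and let $y_*\notin V$. Let $p>1$, $a=(p-1)\lambda$ and $c>1/2$. If*

$$J:=a(a+\lambda)-a^2\mu(y_*)^2+\frac{a(a+\lambda)-(a+c)^2}{2c-1}>0,$$

*then $\mathbb E^\circ[W^p]=\infty$.*

*Proof.* Put $v=\pi(y_*)$ and $D=\rho(y_*)$. Let $\xi_*\in\partial\phi(y_*)$ have norm $\mu(y_*)D$. Fix $0<\eta<1<A$, let $\varepsilon$ be small, and put $t_1=T-\varepsilon\eta$. Write $h(t,y)=\mathbb P(Y_T\in V\mid Y_t=y)$.

We have $\mathbb E^\circ[W\mid\mathcal F_{t_1}]=W_{t_1}h(t_1,Y_{t_1})$. By (2.2) and two applications of Jensen's inequality, the law $\mathbb S$ on $\mathcal F_{t_1}$ constructed below satisfies

$$\log\mathbb E^\circ[W^p]\ge\mathbb E_{\mathbb S}\Big[a(a+\lambda)\int_0^{t_1}\frac{\phi(Y_t)}{\tau^2}\,\mathrm dt+p\log h(t_1,Y_{t_1})\Big]-\mathrm{KL}(\mathbb S\,\|\,\mathbb Q).\tag{4.1}$$

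**Reaching $y_*$.** While $\tau\ge\varepsilon A$, let $Y$ follow the Brownian bridge that ends in $y_*$ at time $T$. Its drift differs from that of $\mathbb Q$ by $O(1/\tau)$ in $L^2$. This stage therefore contributes at most $C_0/(\varepsilon A)$ to the relative entropy, with $C_0$ independent of $\varepsilon$, $\eta$ and $A$. At its end, $\mathbb E_{\mathbb S}|Y-y_*|^2=O(\varepsilon A)$.

**Lingering and leaving.** For $s=\tau/\varepsilon\in[\eta,A]$, define

$$\gamma_t=v+\min(s^c,1)(y_*-v),\qquad\xi_t=\begin{cases}\xi_*,&s\ge1,\\ \gamma_t-v,&s<1.\end{cases}$$

Since $v$ is a nearest point to every point of the segment $[v,y_*]$, we have $\xi_t\in\partial\phi(\gamma_t)$ and $\rho(\gamma_t)=\min(s^c,1)D$.

On this stage, give $Y$ the drift of $\mathbb Q$ plus the deterministic control $\dot\gamma_t-a\xi_t/\tau$. Then

$$\mathrm d(Y_t-\gamma_t)=\frac a\tau\big(\nabla\phi(Y_t)-\xi_t\big)\,\mathrm dt+\mathrm dB_t.$$

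By (1.3) and Gronwall's inequality, $\mathbb E_{\mathbb S}|Y_t-\gamma_t|^2\le C_{A,\eta}\,\varepsilon$ throughout. The stage contributes exactly

$$\frac{D^2}{2\varepsilon}\Big(a^2\mu(y_*)^2\,(1-A^{-1})+(a+c)^2\int_\eta^1s^{2c-2}\,\mathrm ds\Big)$$

to the relative entropy. As $\varepsilon\to0$, we also have

$$\mathbb E_{\mathbb S}\int_0^{t_1}\frac{\phi(Y_t)}{\tau^2}\,\mathrm dt\ge\frac{D^2}{2\varepsilon}\Big(1-A^{-1}+\int_\eta^1s^{2c-2}\,\mathrm ds-o(1)\Big).$$

**Landing.** For every $r>0$,

$$\log h(t_1,y)\ge\log\operatorname{vol}(V\cap\mathbb B(v,r))-\frac d2\log(2\pi\varepsilon\eta)-\frac{(|y-v|+r)^2}{2\varepsilon\eta}.$$

The first term is finite by thickness. Letting first $\varepsilon$ and then $r$ tend to zero gives

$$\liminf_{\varepsilon\to0}\frac{2\varepsilon}{D^2}\,\mathbb E_{\mathbb S}\log h(t_1,Y_{t_1})\ge-\eta^{2c-1}.$$

Suppose that $\mathbb E^\circ[W^p]$ is finite. Multiply (4.1) by $2\varepsilon/D^2$, let $\varepsilon\to0$, and then let $\eta\to0$ and $A\to\infty$. The result is $0\ge J$, a contradiction. □

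**Lemma 4.2** (Lyapunov function)**.** *Let $V$ be compact, with positive reach and without critical points. For every $\kappa<2$ there is a function $\Sigma$ with Lipschitz gradient such that, almost everywhere,*

$$\phi\le\Sigma\le C\phi,\qquad|\nabla\Sigma|^2\le C\phi,\qquad\Delta\Sigma\ge-C\sqrt\phi,\qquad\nabla\phi\cdot\nabla\Sigma\ge\kappa\Sigma.$$

*Proof.* We regularize by sup-convolution, as in [LL86]. Put

$$S(y)=\max_z\{\phi(z)-|z-y|^2\}.$$

The objective is strongly concave, and its maximizer $z$ is characterized by $\zeta:=2(z-y)\in\partial\phi(z)$. By (1.3), $z$ is Lipschitz in $y$, and hence so is $\nabla S=\zeta$.

As $\rho$ is $1$-Lipschitz, $\phi\le S\le2\phi$. From $S=\phi(z)-|\zeta|^2/4$ and $|\zeta|\le\rho(z)$, we obtain $\rho(y)\le\rho(z)\le2\rho(y)$ and $|\nabla S|^2\le8\phi$.

Applying (1.3) to $y$ and $z$ gives $\nabla\phi(y)\cdot\zeta\ge|\zeta|^2/2$. For $y\notin V$ we have $|\zeta|\ge\mu(z)\rho(z)$, and therefore

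$$\nabla\phi(y)\cdot\nabla S(y)\ge\frac{2\mu(z)^2}{2-\mu(z)^2}\,S(y).$$

Now $\mu=1$ near $V$, $\mu\to1$ at infinity, and $\mu$ is positive and lower semicontinuous. So the fraction is bounded below by some $c_0>0$. It is at least $\kappa$ unless $S(y)$ lies in a certain compact interval $I\subset(0,\infty)$.

Choose a smooth nondecreasing function $\omega$ that vanishes near $0$, is constant near infinity, and satisfies $s\omega'(s)\ge2/c_0$ on $I$. Then $\Sigma=Se^{\omega(S)}$ has Lipschitz gradient and satisfies the first, second and fourth claims.

Since $\Delta\Sigma$ is bounded, the third claim only needs checking near $V$. There $z$ has a unique nearest point and $y$ is the midpoint of $z$ and $\pi(z)$, so $\Sigma=S=2\phi$. The Lipschitz bound on $\pi$ from Section 1.5 gives $\Delta\phi=d-\nabla\cdot\pi\ge-d\rho/(r_0-\rho)$. □

## 5 Discussion

### 5.1. Assumptions

Our results concern the exact continuous-time weights and a fixed initial state. They do not bound the error of an Euler–Maruyama scheme. They do constrain how such a bound can be proved. For $\lambda=1$ and the sets of Corollary 4.1, the analogue of the fourth-moment hypothesis in [Boc25, Assumption 5.1] is false. For $\lambda=1/2$, the exact weight has a finite fourth moment in all the cases of Theorem 3.1, item 3.

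The drift is assumed bounded. Example 3.1 shows how a linear part can be moved into the auxiliary process, but we make no claim for general drifts of linear growth. Finiteness at the endpoint $p=2/\lambda$ is proved only under the hypotheses of Theorem 3.1, item 3. For other bounded drifts we obtain every $p<2/\lambda$.

### 5.2. Outlook

We have not determined the value of $p_c$ in the middle row of the trichotomy, nor the best universal exponent for $\lambda>3/2$. For the practical algorithm, the most useful next step is a discretization analysis that needs only two moments.

## 6 Conclusion

For bounded drifts, nearest-point guidance is a valid importance sampling proposal for every closed set of positive volume. For Brownian motion at the natural guidance scale, a conservation law makes the variance finite however irregular the set is. For thick sets, a single critical point of the distance function makes every higher moment infinite.

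## Bibliography

[Aga+17] S. Agapiou, O. Papaspiliopoulos, D. Sanz-Alonso, and A. M. Stuart. "Importance sampling: intrinsic dimension and computational cost". *Statistical Science* 32 (2017).

[BMS20] J. Bierkens, F. van der Meulen, and M. Schauer. "Simulation of elliptic and hypo-elliptic conditional diffusions". *Advances in Applied Probability* 52 (2020).

[Boc25] V. R. Bockstael. *Conditioning Generative Diffusion Models: Training-free and Asymptotically Consistent*. MSc thesis, TU Delft, 2025.

[Bre73] H. Brezis. *Opérateurs maximaux monotones et semi-groupes de contractions dans les espaces de Hilbert*. North-Holland, 1973.

[CCL09] F. Chazal, D. Cohen-Steiner, and A. Lieutier. "A sampling theory for compact sets in Euclidean space". *Discrete & Computational Geometry* 41 (2009).

[Dav92] E. B. Davies. "Heat kernel bounds, conservation of probability and the Feller property". *Journal d'Analyse Mathématique* 58 (1992).

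[DH06] B. Delyon and Y. Hu. "Simulation of conditioned diffusion and application to parameter estimation". *Stochastic Processes and their Applications* 116 (2006).

[DW07] P. Dupuis and H. Wang. "Subsolutions of an Isaacs equation and efficient schemes for importance sampling". *Mathematics of Operations Research* 32 (2007).

[Fed59] H. Federer. "Curvature measures". *Transactions of the AMS* 93 (1959).

[Gri94] A. Grigor'yan. "Integral maximum principle and its applications". *Proceedings of the Royal Society of Edinburgh A* 124 (1994).

[Gro93] K. Grove. "Critical point theory for distance functions". *Proceedings of Symposia in Pure Mathematics* 54, Part 3 (1993).

[GTX26] Z. Guo, W. Tang, and R. Xu. *Conditional Diffusion Guidance under Hard Constraint: A Stochastic Analysis Approach*. 2026. arXiv:2602.05533.

[GW97] P. Glasserman and Y. Wang. "Counterexamples in importance sampling for large deviations probabilities". *Annals of Applied Probability* 7 (1997).

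[KS91] I. Karatzas and S. E. Shreve. *Brownian Motion and Stochastic Calculus*. 2nd ed. Springer, 1991.

[LL86] J.-M. Lasry and P.-L. Lions. "A remark on regularization in Hilbert spaces". *Israel Journal of Mathematics* 55 (1986).

[LQL26] M. Li, Q. Qu, and J. S. Liu. *BridgeTwist: Twisting Schrödinger Bridges for Training-Free Conditional Sampling*. 2026. arXiv:2610.18658.

[LZ88] T. J. Lyons and W. Zheng. "A crossing estimate for the canonical process on a Dirichlet space and a tightness result". *Astérisque* 157–158 (1988).

[Meu26] F. van der Meulen. *Conditioning diffusions on a terminal bearing*. 2026. arXiv:2610.13659.

[Por+26] W. Porteous, A. Parulekar, S. Motsch, S. Shakkottai, and M. G. Delgadino. *Diffusion-Based Posterior Sampling: A Feynman–Kac Analysis of Bias and Stability*. 2026. arXiv:2605.06538.

[SMZ17] M. Schauer, F. van der Meulen, and H. van Zanten. "Guided proposals for simulating multi-dimensional diffusion bridges". *Bernoulli* 23 (2017).

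[Ste70] E. M. Stein. *Singular Integrals and Differentiability Properties of Functions*. Princeton University Press, 1970.

[Tho18] J. Thompson. "Brownian bridges to submanifolds". *Potential Analysis* 49 (2018). arXiv:1604.05182.

[VW12] E. Vanden-Eijnden and J. Weare. "Rare event simulation of small noise diffusions". *Communications on Pure and Applied Mathematics* 65 (2012).
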